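# The Choice of Projection in Evolution Strategies for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evolution strategies can keep their offspring feasible by projecting them onto the feasible set, and the $\ell_1$ norm has been used for this purpose because it only requires linear programming. We determine how the norm affects the sufficient decrease strategy of Diouane, Gratton, and Vicente. The objective is smooth, the feasible set is convex, the dimension $n\ge3$ is fixed, and the sampling densities are bounded above and below on a spherical shell.

When the step size expands and contracts by constant factors, every polyhedron admits a population size guaranteeing almost sure convergence to stationarity if and only if the norm is differentiable away from the origin. For the $\ell_1$ projection, two linear constraints defeat every population size.

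Over all convex sets, the worst case is governed by a function $\psi$ measuring the caps of the unit ball. With a fixed number $\mu$ of parents and the same step size rule, accuracy $\epsilon$ requires a population of order exactly $1/\psi(\epsilon)$. With a fixed population and fixed positive weights, the best worst-case expected iteration count over all step size rules has order exactly $\epsilon^{-2}\psi(\epsilon)^{-\mu}$. The order of $\psi(\epsilon)$ is $\epsilon^{(n-2)/2}$ for the Euclidean norm, which is the best possible, and $\epsilon^{n-2}$ for every polyhedral norm, which is the worst possible.

**Keywords:** Evolution strategies, projection, linear constraints, global convergence, population size, worst-case complexity.

## 1 Introduction

We are interested in the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega\subset\mathbb R^n, \tag{1}$$

where $n\ge 3$, the set $\Omega$ is closed and convex, and $f$ is smooth but accessible only through its values at feasible points.

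An evolution strategy (ES) samples $\lambda$ offspring around the current iterate and forms a weighted mean of the best $\mu$ of them, the parents. Diouane, Gratton, and Vicente [6] accept this mean only if it decreases $f$ sufficiently. In one of their approaches to (1), every offspring is first projected onto $\Omega$. They use the Euclidean norm for bounds and the $\ell_1$ norm for general linear constraints, which replaces a quadratic program by a linear one. The $\ell_1$ projection appears again in [5, 19].

The convergence theory of [6] does not distinguish between norms, because it assumes that certain limit directions of the algorithm are dense. Those directions are themselves produced by projection, selection, and recombination. We therefore ask which norms make the method converge, and what it costs to choose the cheaper one.

The closest analyses concern particular geometries. For a linear objective and one linear constraint, the approximate model of Arnold [1] indicates that repairing infeasible points avoids the premature convergence caused by resampling them. Chotard, Auger, and Hansen [4] study resampling rigorously. Spettel and Beyer [18] give a mean-value analysis of Euclidean projection onto a circular cone. Glasmachers [8] discusses premature convergence on ridges of unconstrained objectives, and Huang and Zhang [13] prove that unconstrained probabilistic direct search can stall when it polls too few directions.

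In direct search, projections of structured directions are used in [14, 16]. Complexity bounds for polyhedra [10, 20], and finite-time guarantees for convex sets [11], use directions built from the local geometry of $\Omega$. To our knowledge, no earlier work proves a separation between projection norms, or matching complexity bounds for projected random sampling.

We prove three results, under the assumptions of Section 2. Theorem 5.1 shows that, with constant expansion and contraction factors, a finite population suffices on each polyhedron exactly when the norm is differentiable. In that case an $\mathcal O(\epsilon^{-2})$ bound holds without generators of tangent cones and without nondegeneracy. Theorems 5.2 and 5.3 determine, for every norm, the worst case over all convex sets. For the usual norms they give the following orders, each with matching upper and lower bounds.

| Norm | Population needed for accuracy $\epsilon$ (fixed $\mu$, constant factors) | Expected iterations (fixed $\lambda,\mu$, best step size rule) |
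|---|---|---|
| $\ell_1$, $\ell_\infty$, any polyhedral norm | $\epsilon^{-(n-2)}$ | $\epsilon^{-2-\mu(n-2)}$ |
| $\ell_p$, $1<p<2$ | $\epsilon^{-(n-2)/p}$ | $\epsilon^{-2-\mu(n-2)/p}$ |
| $\ell_p$, $2\le p<\infty$ | $\epsilon^{-(n-2)/2}$ | $\epsilon^{-2-\mu(n-2)/2}$ |

Thus the $\ell_1$ projection needs the square of the Euclidean population, and each additional parent raises the complexity exponent. All the lower bounds are attained on linearly constrained problems.

Section 2 describes the algorithm and introduces the function $\psi$. Upper bounds are derived in Section 3 and lower bounds in Section 4. Section 5 combines them, and Section 6 concludes. The symbol $\|\cdot\|$ denotes the Euclidean norm.

## 2 Evolution strategies with projection

### 2.1 The algorithm and its assumptions

Let $N$ be a norm with dual norm $N^*$, and fix $\nu\ge1$ such that $\nu^{-1}\|v\|\le N(v)\le\nu\|v\|$. The same bounds then hold for $N^*$. We call $N$ *differentiable* if it is differentiable at every $v\ne0$. Let $\Phi$ be any Borel map with

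$$\Phi(y)\in\arg\min\{N(z-y):z\in\Omega\}.$$

Our results hold however the nearest point is selected. The following is the projection approach of [6], with a quadratic forcing function, no search step, and the step size rule left open.

**Algorithm 2.1 An ES with projection**

**Initialization:** Take integers $\lambda\ge\mu\ge1$, positive weights $\omega^1,\dots,\omega^\mu$ summing to one, $x_0\in\Omega$, and $\sigma_0,\rho_0>0$.

**For $k=0,1,\dots$:**

1. **Sampling.** Draw $d_k^1,\dots,d_k^\lambda$ and evaluate $f$ at the offspring $\Phi(x_k+\sigma_kd_k^i)$.
2. **Recombination.** Let $\tilde y^1,\dots,\tilde y^\mu$ be the best $\mu$ offspring in increasing order of $f$, and set $x^{trial}=\sum_i\omega^i\tilde y^i$.
3. **Acceptance.** If $f(x^{trial})\le f(x_k)-\rho_0\sigma_k^2$, the iteration succeeds and $x_{k+1}=x^{trial}$. Otherwise it fails and $x_{k+1}=x_k$.
4. **Step size.** Choose $\sigma_{k+1}>0$.

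A *step size rule* is any way of carrying out Step 4 that does not use future directions. The *geometric rule* multiplies the step size by $\gamma>1$ after a success and by $\beta\in(0,1)$ after a failure. It belongs to the class considered in [6].

**Assumption 2.1** *Conditionally on the past, $d_k^1,\dots,d_k^\lambda$ are independent with a common density. This density lies between fixed constants $0<m\le M$ on $D=\{d:d_{\min}\le\|d\|\le d_{\max}\}$, where $0<d_{\min}<d_{\max}$, and vanishes outside $D$.*

This assumption is in force throughout. It covers centered Gaussians conditioned on $D$ whose covariance matrices are adapted with eigenvalues in a fixed compact subset of $(0,\infty)$. It does not cover unrestricted covariance adaptation.

We call a problem *admissible* if $\|\nabla f\|\le1$, $\nabla f$ is 1-Lipschitz, and $f(x_0)-\inf f\le1$. Any $f$ that is bounded below and has a bounded Lipschitz gradient can be scaled to this form, at the price of changing $\rho_0$. Stationarity is measured by

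$$\chi(x)=\max\{-\nabla f(x)^\top s:\ x+s\in\Omega,\ \|s\|\le1\},$$

and we set $T_\epsilon=\inf\{k:\chi(x_k)\le\epsilon\}$ for $\epsilon\in(0,1]$.

Unless more is indicated, $c$ and $C$ are positive constants depending only on $n,N,D,m,M,\beta,\gamma,\rho_0,\sigma_0$. We also fix

$$r=\frac{d_{\max}+d_{\min}}2,\qquad w=\frac{d_{\max}-d_{\min}}2,\qquad\theta=\frac w{8\nu},\qquad R=2\nu^2d_{\max}.$$

Note that $w<r$ and that $D$ contains every ball of radius $w$ whose center has norm $r$.

### 2.2 The cap function of a norm

For $N^*(g)=1$, define the nonnegative convex function $E_g(v)=N(v)+g^\top v$, and choose $v_g$ with $N(v_g)=1$ and $g^\top v_g=-1$.

**Lemma 2.1** *If $z\in\Omega$ and $y=\Phi(z+v)$, then $N(y-z)\le2N(v)$ and $g^\top(y-z)\le E_g(v)$.*

**Proof.** Since $z$ is feasible, $g^\top(y-z-v)\le N(y-z-v)\le N(v)$. Both claims follow. ■

In particular, all offspring and the trial point lie within distance $R\sigma_k$ of $x_k$. The lemma also shows that a perturbation with small $E_g(v)$ is nearly harmless after projection. The next definition measures how many such perturbations exist. We write $P_e$ for the orthogonal projection onto $e^\perp$.

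**Definition 2.1** *Let $W(g,\epsilon)=\{v:N(v)\le1,\ E_g(v)\le\epsilon\}$. The cap function of $N$ is*

$$\psi(\epsilon)=\inf\big\{\operatorname{vol}_{n-1}(P_eW(g,\epsilon)):\ N^*(g)=1,\ \|e\|=1,\ g^\top e=0\big\}.$$

The set $W(g,\epsilon)$ is convex. It contains the origin and the cap of depth $\epsilon$ of the unit ball around $v_g$.

**Proposition 2.1** *The function $\psi$ is bounded, nondecreasing, and continuous on $(0,\infty)$, and*

$$\psi(t\epsilon)\ge t^{n-1}\psi(\epsilon)\qquad(0<t\le1). \tag{2}$$

*For $\epsilon\in(0,1]$,*

$$c\,\epsilon^{n-2}\le\psi(\epsilon)\le C\epsilon^{(n-2)/2}. \tag{3}$$

*Moreover, $\psi(\epsilon)=\Theta(\epsilon^{n-2})$ for polyhedral norms, and $\psi(\epsilon)=\Theta(\epsilon^{(n-2)/\min\{p,2\}})$ for the $\ell_p$ norm with $1<p<\infty$.*

**Proof.** Boundedness and monotonicity are clear. The inclusion $tW(g,\epsilon)\subset W(g,t\epsilon)$ gives (2), and continuity follows from (2) and monotonicity.

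For the lower bounds, suppose that $N(v_g+z)\le1+C\|z\|^\alpha$ for all $g$ and all $z\perp g$ with $N(z)\le1$. Then $W(g,\epsilon)$ contains $t(v_g+z)$ whenever $0\le t\le\frac12$, $z\perp g$, and $\|z\|\le c\epsilon^{1/\alpha}$. Its projection therefore contains a cone of height $1/(2\|g\|)$ over an $(n-2)$-dimensional ball of radius $c\epsilon^{1/\alpha}/2$. Hence $\psi(\epsilon)\ge c\epsilon^{(n-2)/\alpha}$.

The triangle inequality always allows $\alpha=1$. For $\ell_p$, the modulus of smoothness [15, Section 1.e] gives $N(v_g+z)+N(v_g-z)\le2+CN(z)^{\min\{p,2\}}$. Since $N(v_g-z)\ge-g^\top(v_g-z)=1$, we may take $\alpha=\min\{p,2\}$.

For the upper bounds, let $e=e_n$ and let $Q$ be the image of the unit ball under $P_e$. We make three choices of $g$, and $v$ denotes any point of $W(g,\epsilon)$.

For a general norm, let $\bar v$ maximize $\|\cdot\|$ over $Q$, and put $g=-\bar v/\|\bar v\|^2$. Then $g\perp e$ and $N^*(g)=1$. Write $P_ev=t\bar v+z$ with $z\perp\bar v$, so that $t=-g^\top v\in[-1,1]$. Since $\|P_ev\|\le\|\bar v\|N(v)$,

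$$\|z\|^2\le\|\bar v\|^2\big(N(v)^2-t^2\big)\le2\|\bar v\|^2\epsilon.$$

This proves (3).

For a polyhedral norm, take a vertex $\bar v$ of $Q$ and a vector $g\perp e$ such that $g^\top u$ is minimized over $Q$ only at $\bar v$, with value $-1$. Then $N^*(g)=1$. The inequality $\|u-\bar v\|\le C(1+g^\top u)$ holds at the vertices of $Q$, hence on $Q$. By homogeneity, $\|P_ev-N(v)\bar v\|\le C\epsilon$. So $P_eW(g,\epsilon)$ lies within $C\epsilon$ of a fixed segment and has volume at most $C\epsilon^{n-2}$.

For $\ell_p$ with $p\le2$, take $g=-e_1$. Then $\sum_{i\ge2}|v_i|^p=N(v)^p-|v_1|^p\le p\epsilon$, which gives the bound $C\epsilon^{(n-2)/p}$. ■

The square root gained by Euclidean projection is the same one that underlies the polytope approximations of Dudley [7] and of Bronshtein and Ivanov [3].

## 3 Convergence and complexity results

The problems in this section are admissible.

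### 3.1 The volume of the descent directions

Consider $x\in\Omega$ and $\sigma>0$ such that

$$\chi(x)\ge\epsilon,\qquad\sigma\le\epsilon/d_{\max}. \tag{4}$$

Write $G=\nabla f(x)$, and call $d\in D$ *good* if $G^\top(\Phi(x+\sigma d)-x)\le-r\epsilon\sigma/2$. Let $s$ attain $\chi(x)$ and put $\hat s=s/\|s\|$. Since $\epsilon\le\|s\|\le1$,

$$G^\top\hat s\le-\epsilon,\qquad x+\sigma t\hat s\in\Omega\quad(0\le t\le d_{\max}). \tag{5}$$

**Lemma 3.1** *Under (4), the good directions have volume at least $c\,\psi(\epsilon)$.*

**Proof.** Put $g=G/N^*(G)$, $\alpha=-g^\top\hat s\ge\epsilon/\nu$, $W=W(g,\alpha)$, and $Y=[0,1]\hat s+W$. Every $d=r\hat s+\theta(t\hat s+v)$ with $t\in[0,1]$ and $v\in W$ lies in $D$. Lemma 2.1, with $z=x+\sigma(r+\theta t)\hat s$, gives

$$g^\top(\Phi(x+\sigma d)-x)\le-\sigma\alpha(r-\theta)\le-r\sigma\alpha/2.$$

Multiplying by $N^*(G)$ shows that $d$ is good. It remains to bound the volume of $Y$.

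If $\alpha\ge1/(2\nu)$, then $W\supset\{v:N(v)\le1/(4\nu)\}$, which suffices because $\psi$ is bounded. Otherwise $s'=\hat s-\alpha v_g$ is orthogonal to $g$ and has norm at least $1/2$. For $t\in[0,1]$ and $v\in W$, convexity of $W$ gives

$$\tfrac12v_g+ts'+\tfrac12v=t\hat s+\big[\tfrac12v+(\tfrac12-t\alpha)v_g\big]\in Y.$$

Integrating along lines parallel to $s'$ yields $\operatorname{vol}(Y)\ge2^{-n}\psi(\alpha)$, and (2) completes the proof. ■

On a polyhedron, a differentiable norm sends a ball of directions exactly onto a suitable face. This removes the dependence on $\epsilon$.

**Lemma 3.2** *Let $N$ be differentiable and $\Omega=\{x:Ax\le b\}$. Under (4), the volume of the good directions is bounded below by a positive constant depending only on $A$, $N$, and $D$.*

**Proof.** Write $K=(\Omega-x)/\sigma=\{u:a_i^\top u\le\bar b_i\text{ for all }i\}$, where $\bar b\ge0$. Let $s_*$ minimize $G^\top u$ over $K\cap\{\|u\|\le r\}$. By (5), $G^\top s_*\le-r\epsilon$. Also $\|s_*\|=r$. Indeed, $s_*$ would otherwise minimize $G^\top u$ over $K$, whereas $s/\sigma\in K$ and $G^\top s/\sigma\le-d_{\max}<G^\top s_*$.

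Let $I$ be the set of linear constraints active at $s_*$, and let $F$ be the face of $K$ on which they are all active. The origin is feasible and interior to the ball, so there are nonnegative multipliers with

$$-G=\sum_{i\in I}\alpha_ia_i+\alpha_0s_*/r.$$

Taking the product with $s_*$ gives $\alpha_0r\le-G^\top s_*$. Consequently

$$u\in F,\quad\|u-s_*\|\le r/2\quad\Longrightarrow\quad G^\top u\le G^\top s_*+\alpha_0r/2\le-r\epsilon/2. \tag{6}$$

Consider $d=s_*+\theta v'$ with $N(v')\le2$. Then $d\in D$, and $u=(\Phi(x+\sigma d)-x)/\sigma$ is a nearest point of $K$ to $d$. Lemma 2.1 gives $\|u-s_*\|\le4\nu\theta\le r/2$. By (6), $d$ is good as soon as $u\in F$.

Put $a=\sum_{i\in I}a_i$. Hoffman's theorem [12] bounds the distance to the solution set of a consistent linear system by a multiple of the constraint violation, uniformly in the right-hand side. Thus there is $H=H(A,I,N)>0$ such that

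$$\min_{z\in F}N(z-u')\le H\,a^\top(s_*-u')\qquad(u'\in K). \tag{7}$$

If $a=0$, then $F=K$ and we are done. Otherwise rescale $a$ and $H$ so that $N^*(a)=1$. There is $\delta\in(0,1)$, depending only on $a$, $H$, and $N$, such that

$$N(v)\le1+\delta,\quad a^\top v\ge1-\delta\quad\Longrightarrow\quad N^*(\nabla N(v)-a)<1/H. \tag{8}$$

Indeed, a limit point $v$ of counterexamples as $\delta\to0$ would satisfy $N(v)=a^\top v=1$, hence $\nabla N(v)=a$. This contradicts the continuity of the gradient of a differentiable convex function.

Choose $v_0$ with $N(v_0)=a^\top v_0=1$, and restrict $v'$ by $N(v'-v_0)\le\delta$. The residual $v=(d-u)/\theta$ satisfies $N(v)\le N(v')\le1+\delta$ and $a^\top v\ge a^\top v'\ge1-\delta$. Let $z$ be a point of $F$ nearest to $u$. Optimality of $u$, the equality $a^\top z=a^\top s_*$, and (7) give

$$0\ge\nabla N(v)^\top(z-u)\ge\big(1/H-N^*(\nabla N(v)-a)\big)N(z-u).$$

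By (8), $u=z\in F$. So the good directions contain an $N$-ball of radius $\theta\delta$. There are finitely many sets $I$, and the result follows. ■

### 3.2 From descent directions to convergence

Set

$$\bar\sigma=\epsilon\min\{1/d_{\max},\ r/(6R^2),\ r/(4\rho_0)\}.$$

Besides the geometric rule, we use a *safeguarded rule*, which depends on the target accuracy. For a fixed $\sigma_{\max}$, it starts with $\sigma_0\in[\bar\sigma,\sigma_{\max}]$. It sets $\sigma_{k+1}=\max\{\beta\sigma_k,\bar\sigma\}$ after a failure and takes any $\sigma_{k+1}\in[\sigma_k,\sigma_{\max}]$ after a success.

The next proof adapts the step size arguments of [2, 9].

**Proposition 3.1** *Suppose that the good directions have volume at least $V>0$ whenever (4) holds.*

*(a) There is $C_0=C_0(m,\beta,\gamma)$ such that, if $\lambda V\ge C_0\mu$, the geometric rule gives $\mathbb E[T_\epsilon]\le C\epsilon^{-2}$ and $\limsup_k\chi(x_k)\le\epsilon$ almost surely.*

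*(b) The safeguarded rule gives $\mathbb E[T_\epsilon]\le C\epsilon^{-2}\big((mV)^{-\mu}+\log(2/\epsilon)\big)$, where $C$ also depends on $\sigma_{\max}$.*

**Proof.** Suppose that $\chi(x_k)\ge\epsilon$, $\sigma_k\le\bar\sigma$, and at least $\mu$ directions are good. The linearization of $f$ at $x_k$ has error at most $R^2\sigma_k^2/2$ at every evaluated point. Each parent therefore satisfies $\nabla f(x_k)^\top(\tilde y^i-x_k)\le-r\epsilon\sigma_k/2+R^2\sigma_k^2$, and so

$$f(x^{trial})-f(x_k)\le-\tfrac12r\epsilon\sigma_k+\tfrac32R^2\sigma_k^2\le-\tfrac14r\epsilon\sigma_k\le-\rho_0\sigma_k^2. \tag{9}$$

(a) Choose $p_1\in(0,1)$ with $\delta_1:=p_1\log\gamma+(1-p_1)\log\beta>0$, and put $C_0=4/(m(1-p_1))$. Under (4), the number of good directions is conditionally binomial with mean at least $\lambda mV\ge2\mu$. By Chebyshev's inequality, it is at least $\mu$ with probability at least $1-4/(\lambda mV)\ge p_1$.

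The nonnegative quantity $\rho_0^{-1}(\gamma^2-\beta^2)(f(x_k)-\inf f)+\sigma_k^2$ decreases by at least $(1-\beta^2)\sigma_k^2$ in every iteration. Hence $\sum_k\sigma_k^2\le C$, and at most $J=C\epsilon^{-2}$ iterations have $\sigma_k>\bar\sigma/\gamma$.

Let $Z_k=\max\{0,\log(\bar\sigma/\sigma_k)\}$. Its increments never exceed $\log(1/\beta)$. Their conditional mean is at most $-\delta_1$ when $k<T_\epsilon$ and $\sigma_k\le\bar\sigma/\gamma$. Summing up to $\min\{k,T_\epsilon\}$, using $Z\ge0$, and letting $k\to\infty$ gives

$$\mathbb E[T_\epsilon]\le J+\big(Z_0+J\log(1/\beta)\big)/\delta_1\le C\epsilon^{-2}.$$

Restarting this argument at an arbitrary iteration shows that $\chi(x_k)\le\epsilon$ infinitely often, almost surely. By (9), the sum of $\sigma_k$ over the iterations with $\chi(x_k)>\epsilon$ and $\sigma_k\le\bar\sigma$ has expectation at most $4/(p_1r\epsilon)$. Since $\sigma_k\to0$, the sum over all iterations with $\chi(x_k)>\epsilon$ is almost surely finite.

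The function $\chi$ is 3-Lipschitz on $\Omega$. Indeed, if $s$ is feasible in the definition of $\chi(x)$, then $s'=(x+s-x')/(1+\|x-x'\|)$ is feasible for $\chi(x')$, and $\|s'-s\|\le2\|x-x'\|$. If $j$ is the last index up to $k$ with $\chi(x_j)\le\epsilon$, it follows that

$$\chi(x_k)\le\epsilon+3R\Big(\sigma_j+\sum_{i>j:\ \chi(x_i)>\epsilon}\sigma_i\Big).$$

The right-hand side tends to $\epsilon$, because $j\to\infty$ as $k\to\infty$.

(b) There are at most $1/(\rho_0\bar\sigma^2)$ successes, and $C\log(2/\epsilon)$ consecutive failures bring the step size to $\bar\sigma$. So at most $C\epsilon^{-2}\log(2/\epsilon)$ iterations have $\sigma_k>\bar\sigma$. By (9), each remaining iteration before $T_\epsilon$ succeeds with conditional probability at least $(mV)^\mu$. The expected number of those iterations is thus at most $(mV)^{-\mu}/(\rho_0\bar\sigma^2)$. ■

## 4 Stalling and lower bounds

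The hard problems have a slowly descending edge on which projected points rarely land. A small success probability on the edge does not by itself give a lower bound, since the iterates could travel at some distance from it. We will show that successful iterations pull them back.

### 4.1 Feasible sets with a ridge

**Definition 4.1** *Let $\Omega$ be a polyhedral convex cone with $\mathcal L=\Omega\cap(-\Omega)\ne\{0\}$. Let $N^*(g)=1$, and call $h(x)=g^\top x$ the height of $x$. For $\eta\in(0,1]$ and $\pi>0$, the pair $(\Omega,g)$ is an $(\eta,\pi)$-ridge if:*

- *(R1) $\eta\operatorname{dist}(x,\mathcal L)\le8\nu h(x)$ for all $x\in\Omega$.*
- *(R2) Every residual $v=y-\Phi(y)$ satisfies $E_g(v)\le\eta N(v)$.*
- *(R3) $\operatorname{vol}\{d\in D:h(\Phi(x+\sigma d))\le B\eta\sigma\}\le B^{n-1}\pi$ for all $x\in\Omega$, $\sigma>0$, and $B\ge1$.*

By (R1), $h\ge0$ on $\Omega$ and $h=0$ on $\mathcal L$.

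**Lemma 4.1** *If $N$ is not differentiable, there is a pair $(\Omega,g)$, with $\Omega$ defined by two inequalities, that is an $(\eta,C\eta)$-ridge for all sufficiently small $\eta$.*

**Proof.** Take distinct subgradients $b_1,b_2$ of $N$ at a point $v_0$ with $N(v_0)=1$. Every $a\in[b_1,b_2]$ satisfies $N^*(a)=a^\top v_0=1$. Define

$$a_1=\frac{2b_1+b_2}3,\quad a_2=\frac{b_1+2b_2}3,\quad\Omega=\{x:a_1^\top x\le0,\ a_2^\top x\le0\},\quad g=-\frac{a_1+a_2}2.$$

The vectors $a_1,a_2$ are linearly independent, so $\dim\mathcal L=n-2\ge1$. On $\Omega$ we have $2h(x)=|a_1^\top x|+|a_2^\top x|$, which gives (R1) for small $\eta$.

Let $v=y-\Phi(y)\ne0$. By optimality, some $a\in\partial N(v)$ is a nonnegative combination of $a_1$ and $a_2$. Since $N^*(a)=1$, it lies in $[a_1,a_2]$, strictly between $b_1$ and $b_2$. From $b_j^\top v\le N(v)=a^\top v$ we deduce $b_1^\top v=b_2^\top v=N(v)$. Thus $E_g(v)=0$, which gives (R2).

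It also follows that $(a_1-a_2)^\top v=0$. Therefore $|(a_1-a_2)^\top y|\le2h(\Phi(y))$ for every $y$, and the set in (R3) lies in a slab of width $CB\eta$. ■

**Lemma 4.2** *For every norm there is $C_1=C_1(n,N,D)$ such that an $(\eta,C_1\psi(\eta))$-ridge exists for each $\eta\in(0,1]$.*

**Proof.** Choose $g,e$ as in Definition 2.1 so that $W=W(g,\eta)$ satisfies $\operatorname{vol}_{n-1}(P_eW)\le2\psi(\eta)$. The slice

$$\Sigma=\{v:N(v)\le1,\ g^\top v=-1+\eta\}\subset W$$

contains $z_0=(1-\eta)v_g$ in its interior relative to the slicing hyperplane. Hence there is a polytope $\Sigma'$ with $\Sigma\subset\Sigma'\subset2\Sigma-z_0$. Put $v_0=(1-\eta/2)v_g\in W$ and

$$\Omega=\{t(z-v_0):t\ge0,\ z\in\Sigma'\}+\mathbb Re.$$

A point with parameter $t$ has height $t\eta/2$. Also $z-v_0\in2(W-W)$, so $\|z-v_0\|\le4\nu$. This gives (R1).

Suppose that a residual $v=y-\Phi(y)$ violates (R2), and let $\hat v=v/N(v)$. Then $g^\top\hat v>-1+\eta$, so the segment $[v_0,\hat v]$ meets $\Sigma$, and $\hat v-v_0\in\Omega$. The point

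$$\Phi(y)+N(v)(\hat v-v_0)=y-N(v)v_0$$

is then feasible and strictly closer to $y$ than $\Phi(y)$. This contradiction proves (R2).

Now let $d$ belong to the set in (R3). Then $\Phi(x+\sigma d)\in4B\sigma(W-W)+\mathbb Re$. The residual has $N$-norm at most $\nu d_{\max}\sigma$, so by (R2) it lies in $\nu d_{\max}\sigma W$. Thus $P_ed$ lies in a fixed translate of $(4B+\nu d_{\max})(P_eW-P_eW)$. The Rogers–Shephard inequality [17] states that $\operatorname{vol}(Q-Q)\le\binom{2j}j\operatorname{vol}(Q)$ for convex bodies $Q\subset\mathbb R^j$. Together with $|e^\top d|\le d_{\max}$, it gives (R3). ■

### 4.2 One iteration near a ridge

Fix an $(\eta,\pi)$-ridge, a unit vector $e\in\mathcal L$, and $0<\epsilon\le1/(4\nu)$. Define

$$\xi=4\nu\epsilon,\qquad\kappa=\xi R,\qquad\varphi(x)=h(x)-\xi e^\top x,\qquad f^{lin}=\varphi/(2\nu).$$

The direction $e$ shows that $\chi\ge2\epsilon$ throughout $\Omega$ for the objective $f^{lin}$. Every point $y$ evaluated in an iteration from $(x,\sigma)$ satisfies

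$$\big|[\varphi(y)-\varphi(x)]-[h(y)-h(x)]\big|\le\kappa\sigma. \tag{10}$$

In particular, a successful iteration raises the height by at most $\kappa\sigma$.

Let $\omega_{\min}$ be the smallest weight, and set

$$c_1=\frac{\min\{1,\theta\}}8,\qquad c_2=\min\Big\{\frac12,\frac{c_1}{\nu d_{\max}}\Big\},$$

$$q_1=\mathbb P\big(\operatorname{Bin}(\lambda,mc_1^n\psi(\eta))\ge\mu\big),\qquad q_2=(mc_2^n/M)^\lambda,\qquad q=\max\{q_1,q_2\}.$$

We will use $q_1$ for large populations and $q_2$ for fixed ones.

**Lemma 4.3** *Assume $\kappa\le c_1\eta$. Consider one iteration for $f^{lin}$ from $(x,\sigma)$, with success event $S$ and next iterate $x^+$.*

*(a) If $h(x)<\eta\sigma$, then*

$$\mathbb P(S)\le2^{n-1}M\lambda\pi,\qquad\mathbb P(S)\le\big((2/\omega_{\min})^{n-1}M\lambda\pi\big)^\mu,$$

*and success is impossible if $\sigma>\eta/(\nu\rho_0)$.*

*(b) If $h(x)\ge\eta\sigma$, then $\mathbb E[h(x^+)-h(x)]\le(\kappa-c_1q\eta)\,\sigma\,\mathbb P(S)$.*

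**Proof.** (a) On $S$, (10) gives $\sum_i\omega^ih(\tilde y^i)\le2\eta\sigma$. Heights are nonnegative, so some parent has height at most $2\eta\sigma$, and all $\mu$ parents have height at most $2\eta\sigma/\omega_{\min}$. The two estimates follow from (R3), independence, and union bounds. Success also requires

$$2\nu\rho_0\sigma^2\le\varphi(x)-\varphi(x^{trial})\le h(x)+\kappa\sigma\le2\eta\sigma.$$

(b) Let $x'$ be the component of $x$ orthogonal to $\mathcal L$, and put $s=-4c_1\eta x'/h(x)$. By (R1) and $8c_1\eta\sigma\le h(x)$,

$$\|s\|\le w/2,\qquad h(s)=-4c_1\eta,\qquad x+2\sigma s\in\Omega.$$

Let $S'$ be the event $\varphi(x^{trial})-\varphi(x)\le-c_1\eta\sigma$. We bound its probability in two ways.

First, take $d=re+s+c_1(te+v)$ with $t\in[0,1]$ and $v\in W(g,\eta)$. These directions lie in $D$ and have volume at least $c_1^n\psi(\eta)$. By Lemma 2.1, their offspring have height at most $h(x)-3c_1\eta\sigma$. By (10), $S'$ occurs whenever $\mu$ such directions are drawn. Hence $\mathbb P(S')\ge q_1$.

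Second, consider the map $d\mapsto d'=re+s+c_2d$, which sends $D$ into $D$. Write $y=\Phi(x+\sigma d)$, $v=x+\sigma d-y$, and $y'=\Phi(x+\sigma d')$. Then $x+\sigma d'=z+c_2v$, where

$$z=\tfrac12(x+2\sigma s)+c_2y+(\tfrac12-c_2)x+\sigma re\in\Omega.$$

By (R2), $E_g(c_2v)\le c_2\eta\nu d_{\max}\sigma\le c_1\eta\sigma$. Lemma 2.1 then gives $h(y')-h(x)\le-3c_1\eta\sigma+c_2(h(y)-h(x))$. Applying (10) twice,

$$\varphi(y')-\varphi(x)\le-c_1\eta\sigma+c_2\big(\varphi(y)-\varphi(x)\big).$$

Apply the map to all $\lambda$ directions. The last inequality passes to the order statistics of the offspring values, and then to their weighted means. So the map sends $S$, viewed as a subset of $D^\lambda$, into $S'$. Its Jacobian on $D^\lambda$ is $c_2^{n\lambda}$, and Assumption 2.1 yields $\mathbb P(S')\ge q_2\mathbb P(S)$.

Both $S$ and $S'$ are sublevel events of $\varphi(x^{trial})$, so one contains the other. As $q\le1$, we obtain $\mathbb P(S\cap S')\ge q\,\mathbb P(S)$. Finally, (10) gives

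$$\mathbb E[h(x^+)-h(x)]\le\kappa\sigma\,\mathbb P(S)-c_1\eta\sigma\,\mathbb P(S\cap S'),$$

which proves (b). ■

### 4.3 The whole sequence of iterates

To obtain an admissible problem, define $\zeta$ by $\zeta(0)=0$ and $\zeta'(t)=\min\{1,\max\{0,t+3/2\}\}$, and set $f_\epsilon=\zeta\circ f^{lin}$. Then $f_\epsilon\ge-1$, and the problem is admissible with $x_0=0$. On $\{\varphi\ge-1\}$, the functions $f_\epsilon$ and $f^{lin}$ have the same values and gradients.

**Proposition 4.1** *Use the geometric rule, and suppose that*

$$(1+\gamma)\kappa\le c_1q\eta,\qquad2^nM\lambda\pi\le\frac{1-\beta}{1+\gamma}. \tag{11}$$

*For $f^{lin}$, the iterates converge almost surely from every feasible starting point. For $f_\epsilon$ and $x_0=0$, with probability at least $1-C\epsilon$ the iterates converge and $\chi\ge2\epsilon$ at every iterate and at the limit.*

**Proof.** For $f^{lin}$, let $V_k=h(x_k)+\kappa\sigma_k\ge0$. Probabilities and expected increments below are conditional on the past. The expected increment of $\sigma_k$ is at most $(\gamma\mathbb P(S)-(1-\beta))\sigma_k$.

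If $h(x_k)<\eta\sigma_k$, Lemma 4.3(a) and (11) give

$$\mathbb E[V_{k+1}-V_k]\le\kappa\sigma_k\big((1+\gamma)\mathbb P(S)-(1-\beta)\big)\le-\tfrac12(1-\beta)\kappa\sigma_k.$$

Otherwise, Lemma 4.3(b) and (11) give

$$\mathbb E[V_{k+1}-V_k]\le\big((1+\gamma)\kappa-c_1q\eta\big)\sigma_k\mathbb P(S)-(1-\beta)\kappa\sigma_k\le-(1-\beta)\kappa\sigma_k.$$

Taking total expectations and summing,

$$\mathbb E\sum_k\sigma_k\le\frac2{1-\beta}\Big(\frac{h(x_0)}\kappa+\sigma_0\Big).$$

Thus the path has finite length almost surely.

If $x_0=0$, every evaluated point satisfies $\varphi\ge-\kappa\sum_k\sigma_k$. By Markov's inequality, this lower bound is at least $-1$ with probability at least $1-2\kappa\sigma_0/(1-\beta)$. The runs for $f_\epsilon$ and $f^{lin}$ coincide until a point with $\varphi<-1$ is evaluated, which proves the second claim. ■

**Proposition 4.2** *Suppose that $2\kappa\le\min\{c_1q\eta,\sqrt{\rho_0}\}$. For $f_\epsilon$, $x_0=0$, and every step size rule,*

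$$\mathbb E[T_\epsilon]\ge\frac c{\epsilon\,\eta\,\pi^\mu},$$

*where $c$ also depends on $\lambda$, $\mu$, and $\omega_{\min}$, but not on the rule.*

**Proof.** Let $U_k=h(x_k)+\xi e^\top x_k$. Since $f_\epsilon(x_k)\le0$, we have $0\le h(x_k)\le\xi e^\top x_k\le U_k$. Let $\tau$ be the first $k$ with $U_k>1/2$. For $k<\tau$ we have $\varphi(x_k)\ge-1/2$, hence $\chi(x_k)\ge2\epsilon$. So $T_\epsilon\ge\tau$.

Fix $k<\tau$. If $\rho_0\sigma_k^2>1$, the iteration fails. Otherwise every point that can be evaluated satisfies $\varphi\ge-\frac12-\kappa\sigma_k\ge-1$, and Lemma 4.3 applies. When $h(x_k)\ge\eta\sigma_k$, the conditional mean of $U_{k+1}-U_k$ is at most $(2\kappa-c_1q\eta)\sigma_k\mathbb P(S)\le0$. When $h(x_k)<\eta\sigma_k$, it is at most

$$2\kappa\sigma_k\mathbb P(S)\le\frac{2\kappa\eta}{\nu\rho_0}\big((2/\omega_{\min})^{n-1}M\lambda\pi\big)^\mu=:\Delta.$$

Since $U_0=0$, it follows that $\mathbb E[U_{\min\{k,\tau\}}]\le\Delta\,\mathbb E[\tau]$ for all $k$. Either $\mathbb E[\tau]=\infty$, or Fatou's lemma gives $1/2\le\Delta\,\mathbb E[\tau]$. ■

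## 5 Comparison of the projections

### 5.1 Results for a fixed polyhedron

**Theorem 5.1** *Let $n\ge3$ and let Assumption 2.1 hold.*

*(a) Suppose that $N$ is differentiable. For each matrix $A$ there is $\Lambda=\Lambda(A,N,D,m,\beta,\gamma)$ with the following property. If $\lambda\ge\Lambda\mu$, then on every admissible problem with $\Omega=\{x:Ax\le b\}$ the geometric rule gives $\chi(x_k)\to0$ almost surely, and $\mathbb E[T_\epsilon]\le C\epsilon^{-2}$ for all $\epsilon\in(0,1]$.*

*(b) Suppose that $N$ is not differentiable. There is a set $\Omega$ defined by two linear inequalities such that, for any $\lambda$, $\mu$, and weights, and all sufficiently small $\epsilon$, some admissible problem on $\Omega$ has both of the following properties.*

- *Under the geometric rule, the iterates converge to a nonstationary point with probability at least $1-C\epsilon$.*
- *Under every step size rule, $\mathbb E[T_\epsilon]\ge c\,\epsilon^{-2-\mu}$, where $c$ also depends on $\lambda,\mu,\omega_{\min}$.*

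**Proof.** (a) By Lemma 3.2, Proposition 3.1(a) applies with the same $V$ for all $\epsilon$. Take $\Lambda=C_0/V$ and let $\epsilon\to0$ along a sequence.

(b) Take the pair of Lemma 4.1 and the objective $f_\epsilon$, neither of which depends on $\eta$. Fix $\eta$ small enough for the second condition in (11). Since $q\ge q_2>0$, the first condition holds for small $\epsilon$, and Proposition 4.1 gives the first property. For the second, apply Proposition 4.2 with $\eta=2\kappa/(c_1q_2)$, which is proportional to $\epsilon$, and $\pi=C\eta$. ■

Part (b) does not contradict [6, Theorem 2.1]. It shows that the hypotheses made there on the recombined directions do not follow from random sampling.

### 5.2 Results for general convex sets

**Theorem 5.2** *Let $n\ge3$, let Assumption 2.1 hold, and use the geometric rule. There are positive constants $C$ and $c_\mu$, the latter also depending on $\mu$, such that the following hold for all $\lambda\ge\mu$, all weights, and all $\epsilon\in(0,1]$.*

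*(a) If $\lambda\ge C\mu/\psi(\epsilon)$, then on every admissible problem $\mathbb E[T_\epsilon]\le C\epsilon^{-2}$ and $\limsup_k\chi(x_k)\le\epsilon$ almost surely.*

*(b) If $\lambda<c_\mu/\psi(\epsilon)$, then on some admissible linearly constrained problem $\mathbb P(T_\epsilon=\infty)\ge\max\{1/2,\,1-C\epsilon\}$.*

**Proof.** Part (a) combines Lemma 3.1 and Proposition 3.1(a).

For (b), fix a constant $\delta\in(0,\psi(1)]$ such that $\alpha:=mc_1^n\delta\le1/2$ and $2^nMC_1\delta\le(1-\beta)/(1+\gamma)$. By Proposition 2.1, there is $\eta\in(0,1]$ with $\lambda\psi(\eta)=\delta$. The ridge of Lemma 4.2 satisfies the second condition in (11). Moreover,

$$q\ge q_1\ge\binom\lambda\mu\Big(\frac\alpha\lambda\Big)^\mu\Big(1-\frac\alpha\lambda\Big)^\lambda\ge\frac12\Big(\frac\alpha\mu\Big)^\mu,$$

and the last bound does not depend on $\lambda$. Hence there is $t\in(0,1/(4\nu)]$, depending on $\mu$ but not on $\lambda$, such that the first condition in (11) holds whenever $\epsilon\le t\eta$. Decrease $t$ so that the probability in Proposition 4.1 is then at least $1/2$.

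Put $c_\mu=t^{n-1}\delta$. If $\lambda\psi(\epsilon)<c_\mu$, then (2) gives $\psi(\epsilon)<\psi(t\eta)$. Thus $\epsilon<t\eta$, and Proposition 4.1 applies. ■

**Theorem 5.3** *Let $n\ge3$, let Assumption 2.1 hold, and fix $\lambda$, $\mu$, and the weights. As $\epsilon\to0$,*

$$\inf_{\text{step size rules}}\ \ \sup_{\text{admissible problems}}\ \mathbb E[T_\epsilon]=\Theta\big(\epsilon^{-2}\psi(\epsilon)^{-\mu}\big).$$

*The safeguarded rule attains this order. For each small $\epsilon$, a single linearly constrained problem gives the lower bound for all rules.*

**Proof.** The upper bound follows from Lemma 3.1 and Proposition 3.1(b). By (3), the logarithmic term is of lower order.

For the lower bound, take $\eta=2\kappa/(c_1q_2)$ and the ridge of Lemma 4.2. Since $\eta$ is proportional to $\epsilon$, monotonicity and (2) give $\psi(\eta)=\mathcal O(\psi(\epsilon))$. Proposition 4.2 completes the proof. ■

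Together with Proposition 2.1, these theorems give the table in the introduction. By (3), no norm has a better order than the Euclidean one, and none has a worse order than the $\ell_1$ norm.

For the $\ell_1$ norm, both lower bounds hold on one fixed cone,

$$\Omega=\{x:\ |x_i|\le2x_1,\ i=2,\dots,n-1\}.$$

Indeed, every $y\in\mathbb R^n$ and $z\in\Omega$ satisfy

$$\|z-y\|_1\ge\tfrac12\max_{2\le i\le n-1}|y_i|-y_1+\tfrac12\sum_{i\ge2}|z_i-y_i|,$$

so the projection of an infeasible point only increases its first coordinate. With $g=e_1$, it follows that $E_g$ vanishes on residuals and that $|y_i|\le2h(\Phi(y))$ for $2\le i\le n-1$. Condition (R1) holds because $\nu\ge\sqrt n$. Thus $(\Omega,e_1)$ is an $(\eta,C\eta^{n-2})$-ridge for every $\eta\in(0,1]$.

On this cone and with any fixed population, the $\ell_1$ projection needs order $\epsilon^{-2-\mu(n-2)}$ iterations in the worst case, whatever the step size rule. By Lemma 3.2 and Proposition 3.1(b), the Euclidean projection with the safeguarded rule needs $\mathcal O(\epsilon^{-2}\log(2/\epsilon))$.

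## 6 Conclusions

Under Assumption 2.1, the norm used to repair offspring decides whether the ES with the geometric rule can be made globally convergent on each polyhedron. Through its cap function, it also fixes the worst-case population size and the optimal worst-case iteration count over convex sets.

The stalling results concern the geometric rule. The update $\max\{\sigma_k,\sigma_k^{\rm ES}\}$ implemented in [6], where $\sigma_k^{\rm ES}$ is the strategy's own step size, may avoid stalling. It remains subject to the complexity lower bounds as long as Assumption 2.1 holds. Those bounds concern Algorithm 2.1 rather than derivative-free methods in general.

We have not determined the sharp dependence of the constants on $n$, or on $\mu$ in Theorem 5.2(b). It also remains open whether unrestricted covariance adaptation can compensate for a nondifferentiable norm.

## References

[1] D. V. Arnold. Resampling versus repair in evolution strategies applied to a constrained linear problem. *Evol. Comput.*, 21:389–411, 2013.

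[2] J. Blanchet, C. Cartis, M. Menickelly, and K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS J. Optim.*, 1:92–119, 2019.

[3] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16:852–853, 1975.

[4] A. Chotard, A. Auger, and N. Hansen. Markov chain analysis of cumulative step-size adaptation on a linear constrained problem. *Evol. Comput.*, 23:611–640, 2015.

[5] Y. Diouane. A merit function approach for evolution strategies. arXiv:1804.11111, 2018.

[6] Y. Diouane, S. Gratton, and L. N. Vicente. Globally convergent evolution strategies for constrained optimization. *Comput. Optim. Appl.*, 62:323–346, 2015. Numbering refers to the version of July 10, 2014.

[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

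[8] T. Glasmachers. Global convergence of the (1+1) evolution strategy to a critical point. *Evol. Comput.*, 28:27–53, 2020.

[9] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 25:1515–1541, 2015.

[10] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic feasible descent for bound and linearly constrained problems. *Comput. Optim. Appl.*, 72:525–559, 2019.

[11] D. Greenstein and N. Hallak. Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization. arXiv:2611.07691, 2026.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[13] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.

[14] X. Jia, M. Lapucci, and P. Mansueto. Projection-based curve pattern search for black-box optimization over smooth convex sets. arXiv:2503.20616, 2025.

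[15] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II*. Springer-Verlag, Berlin, 1979.

[16] S. Lucidi, M. Sciandrone, and P. Tseng. Objective-derivative-free methods for constrained optimization. *Math. Program.*, 92:37–59, 2002.

[17] C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.*, 8:220–233, 1957.

[18] P. Spettel and H.-G. Beyer. Analysis of the $(\mu/\mu_I,\lambda)$-CSA-ES with repair by projection applied to a conically constrained problem. *Evol. Comput.*, 28:463–488, 2020.

[19] P. Spettel, H.-G. Beyer, and M. Hellwig. A covariance matrix self-adaptation evolution strategy for optimization under linear constraints. arXiv:1806.05845, 2018.

[20] L. Roberts and C. W. Royer. Polling set construction and worst-case complexity for direct search under polyhedral convex constraints. Optimization Online, May 2026.
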